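\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tw}{\widetilde{w}}

\title{A Fixed-Point Proof of the Statistical Accuracy-Communication
Trade-off in Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard form of personalized federated learning (PFL) ties the clients'
models to a shared model through a quadratic penalty. Yu, He, Sun, Xue and Li
bounded the statistical error of each client as a function of the penalty, and
deduced minimax optimality and a trade-off with communication. We give a short
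proof of their theorem under the same assumptions. The estimator is the fixed
point of a contraction, so its error is controlled by how far one application of
that contraction moves the true parameters. This displacement is a deterministic
bias plus a sum of independent centered vectors. The argument has no cases and no
auxiliary estimator. It yields one bound that improves both branches of the
original and is exact for mean estimation. Contraction also gives a short proof
of their communication guarantee.
\end{abstract}

\section{Introduction}

In personalized federated learning, $m$ clients with $n$ observations each fit
separate models while borrowing information from one another. A common way to
borrow is to penalize, with strength $\lambda$, the squared distance from each
local model to a global one. A larger $\lambda$ lowers the variance. It also adds
bias when the clients differ, and it calls for more communication.

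\citet{yu} made this trade-off quantitative for smooth, strongly convex losses.
Their main result, Theorem~1, bounds each client's mean squared error by the
smaller of two expressions. One tends to the local rate $1/n$ as $\lambda\to0$.
The other tends to the pooled rate $1/(mn)+R^2$ as $\lambda\to\infty$, where $R$
measures heterogeneity. The two expressions have separate proofs, and each proof
treats the global model before the local ones. We show that one calculation gives
both. Our contributions are the following.

\medskip
$\bullet$ \textbf{Statistical Accuracy from One Contraction.}
We prove a bias-variance bound that holds for every $\lambda$
(Theorem~\ref{thm:stat}). It implies Theorem~1 and Corollary~1 of \citet{yu},
with smaller constants. The proof, in Appendix~\ref{app:main}, takes about half a
page. It uses that a gradient step is a contraction and that variances of
independent vectors add.

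$\bullet$ \textbf{Communication Efficiency from the Same Fact.}
We prove their linear convergence result for the same algorithm and the same
range of tuning parameters (Theorem~\ref{thm:opt}). Only distances are compared,
so neither a descent lemma nor the calculus of Moreau envelopes is needed.

$\bullet$ \textbf{One Weight for the Trade-off.}
The statistical error and the number of rounds both become explicit functions of
$\lambda/(L+\lambda)$, where $L$ is the smoothness constant
(Corollary~\ref{cor:total}).

\section{Related Works}

Shrinking task parameters toward a common center goes back at least to
\citet{evgeniou}. Its federated form was studied as an optimization problem by
\citet{hr}, \citet{dinh} and \citet{hanzely}. On the statistical side,
\citet{chen} proved a minimax lower bound. They also gave a suboptimal upper bound
for the penalized method, using algorithmic stability with bounded losses on a
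compact domain. \citet{duan} obtained adaptive guarantees for an unsquared
penalty. Bias-variance trade-offs of the same shape as ours are known for explicit
weighted averages of sample means \citep{grimberg} and of stochastic gradients
\citep{chayti}.

The closest work is \citet{yu}, and theirs is the only earlier proof of their
theorem that we know. It compares objective values and separates the cases
$R>n^{-1/2}$ and $R\le n^{-1/2}$. In the second case it bounds the error of the
pooled estimator, the distance from that estimator to the global model, and the
distance from the global model to each local one. Their algorithmic analysis
builds on the bilevel method of \citet{ji}. The algorithm and the tuning
conditions in Section~\ref{sec:opt} are those of \citet{yu}.

Our tools are not new. The map we use is the proximal gradient iteration written
down by \citet[Section~4.1]{hanzely}, following \citet{wang}. \citet{sayed} showed
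that gradient steps followed by averaging contract in the block maximum norm, and
used this to track the mean squared error at each node of a network. Bounding the
distance to a fixed point by a one-step displacement is the usual error estimate
in Banach's theorem. What we add is the observation that this estimate, applied to
this map at the true parameters, already contains the whole statistical theorem.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, and $\wedge$ and $\vee$ for
minimum and maximum. The Euclidean norm is $\|\cdot\|$, and
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. Sums and maxima over $i$
or $j$ range over $[m]$.

\section{Preliminaries}

Client $i$ observes $z_{i1},\dots,z_{in}$ from a distribution $\mathcal D_i$, and
all $N=mn$ observations are independent. For a loss $\ell$ with finite population
risks, its target and its empirical risk are
\[
 w_i^\star\in\arg\min_{w\in\mathbb R^d}\E_{z\sim\mathcal D_i}\ell(w,z),
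 \qquad f_i(w)=\frac1n\sum_{k=1}^n\ell(w,z_{ik}).
\]
As in the theorem of \citet{yu}, the clients have equal weights and sample sizes.
The global model $\tw_g$ and the local models $\tw_1,\dots,\tw_m$ solve
\begin{equation}\label{eq:problem}
 \min_{v,w_1,\dots,w_m}\ \frac1m\sum_i h_i(w_i,v),
 \qquad h_i(w,v)=f_i(w)+\frac\lambda2\|w-v\|^2 .
\end{equation}
Under the assumptions below, the objective is strongly convex for $\lambda>0$.
Its unique minimizer satisfies
\begin{equation}\label{eq:foc}
 \nabla f_i(\tw_i)=\lambda(\tw_g-\tw_i),\qquad \tw_g=\frac1m\sum_j\tw_j .
\end{equation}
For $\lambda=0$ we take the second equation as the definition of $\tw_g$.

\section{Convergence Rate Analysis}

\subsection{Personalization and Statistical Accuracy}

Heterogeneity is measured by a number $R$ such that
\begin{equation}\label{eq:R}
 \max_i\|w_i^\star-\bar w^\star\|\le R,\qquad
 \bar w^\star=\frac1m\sum_j w_j^\star .
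\end{equation}
This condition and the next three are the hypotheses of \citet{yu}.

\begin{assumption}[Smoothness]\label{as:smooth}
For every $z$, the gradient $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{as:convex}
Every $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}
\begin{assumption}[Gradient Noise at the Optimum]\label{as:noise}
For every $i$, $\E_{z\sim\mathcal D_i}\|\nabla\ell(w_i^\star,z)\|^2\le\rho^2$.
\end{assumption}

Throughout, we put
\[
 \kappa=\frac L\mu,\qquad \alpha=\frac{\lambda}{L+\lambda}.
\]

\begin{theorem}\label{thm:stat}
Under Assumptions \ref{as:smooth}--\ref{as:noise} and \eqref{eq:R}, for every
$\lambda\ge0$ and $i\in[m]$,
\begin{equation}\label{eq:main}
 \E\|\tw_i-w_i^\star\|^2\le B(\lambda):=
 \frac{\rho^2}{\mu^2}\left[\frac1N+(1-\alpha)^2\Big(\frac1n-\frac1N\Big)\right]
 +\alpha^2\kappa^2R^2 .
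\end{equation}
In particular,
\begin{equation}\label{eq:two}
 \E\|\tw_i-w_i^\star\|^2\le\min\left\{
 \frac{\rho^2}{\mu^2N}+\kappa^2R^2+\frac{\kappa^2\rho^2}{n(L+\lambda)^2},\ \
 \frac{\rho^2}{\mu^2n}+\frac{\lambda^2R^2}{\mu^2}\right\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, the bound in Theorem~1 of
\citet{yu} is
\begin{equation}\label{eq:old}
 \min\left\{\frac{48\rho^2}{\mu^2N}+(48\kappa^2+3)R^2+\frac1{q_1(\lambda)},\ \
 \frac{4\rho^2}{\mu^2n}+\Big(\frac{4\rho^2}{\mu^3n}+\frac{4R^2}{\mu}\Big)\lambda
 +\frac{8\lambda^2R^2}{\mu^2}\right\},
\end{equation}
where $q_1$ increases to infinity. Each term of \eqref{eq:two} is at most its
counterpart in \eqref{eq:old}. Appendix~\ref{app:compare} checks this for the term
$1/q_1$, after a necessary correction of a misprint in its formula.

\begin{remark}[Idea of the Proof]
Let each client take a gradient step of length $1/L$, and then move a fraction
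$\alpha$ of the way to the mean of the results. This operation fixes $(\tw_i)$ and
contracts by the factor $1-1/\kappa$, whatever $\lambda$ is. So the distance from
$(w_i^\star)$ to $(\tw_i)$ is at most $\kappa$ times the distance that the
operation moves $(w_i^\star)$. The latter involves gradients only at deterministic
points, where they are independent and centered. We measure distances in the norm
$\max_i\|\cdot\|_{L^2}$, which gives a bound for each client with no loss in $m$.
\end{remark}

\textbf{Minimax-optimal Statistical Accuracy.} The optimal rate follows by
substituting for $\lambda$.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:stat}, the following hold.
\begin{enumerate}
\item[(a)] If $R>0$ and $\lambda=\rho^2/(nLR^2)$, then
\[
 B(\lambda)\le\frac{\rho^2}{\mu^2N}
 +\Big(\kappa^2R^2\wedge\frac{\rho^2}{\mu^2n}\Big).
\]
\item[(b)] Suppose that $(L+\lambda)(L^2R^2+\rho^2/N)\ge L\rho^2/n$ if
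$R\le n^{-1/2}$, and that $\lambda\le\rho^2/(n\mu R^2)$ if $R>n^{-1/2}$. Then
\[
 B(\lambda)\le\frac{2\rho^2}{\mu^2N}+C\Big(R^2\wedge\frac1n\Big),\qquad
 C=2\kappa^2\vee\Big(\frac{\rho^2}{\mu^2}+\frac{\rho^4}{\mu^4}\Big).
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:minimax}. Part (b) covers every $\lambda$
allowed in Corollary~1 of \citet{yu}. Part (a) shows that one formula for
$\lambda$ serves in both regimes. As in their work, optimality refers to the lower
bound of \citet{chen}: in a family of logistic regression problems of fixed
dimension satisfying \eqref{eq:R}, every estimator of $w_i^\star$ has worst-case
mean squared error at least a constant times $1/N+(R^2\wedge1/n)$. None of our
proofs uses that bound.

\subsection{Personalization and Communication Efficiency}\label{sec:opt}

Now let $\lambda>0$. Algorithm~1 of \citet{yu} starts from a server model $v^0$
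and client models $w_i^0$. Round $t=0,1,\dots$ has two steps.
\begin{enumerate}
\item Starting at $w_i^t$, client $i$ takes $K$ gradient steps of length $\eta$ on
$h_i(\cdot,v^t)$ and calls the result $w_i^{t+1}$.
\item The server sets
$v^{t+1}=v^t-\frac{\gamma\lambda}{m}\sum_i(v^t-w_i^{t+1})$.
\end{enumerate}
Define
\[
 \mu_g=\frac{\lambda\mu}{\lambda+\mu},\qquad
 L_g=\frac{\lambda L}{\lambda+L},\qquad
 D=\|v^0-\tw_g\|\vee\max_i\|w_i^0-\tw_i\| .
\]

\begin{theorem}\label{thm:opt}
Under Assumptions \ref{as:smooth} and \ref{as:convex}, let $0<\gamma<1/L_g$,
$0<\eta\le1/(L+\lambda)$, and
\begin{equation}\label{eq:K}
 \big(2+64\lambda^2/\mu^2\big)\big(1-\eta(\mu+\lambda)\big)^K\le(1-\gamma L_g)^4 .
\end{equation}
Put $r=1-\gamma\mu_g/2-(\gamma\mu_g)^2/2$. Then, for all $t\ge0$,
\[
 \|v^t-\tw_g\|\vee\max_i\|w_i^{t+1}-\tw_i\|\le4r^tD .
\]
\end{theorem}

Condition \eqref{eq:K} is the condition of their Theorem~2 with its constants
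written out. They obtain the rate $r$ for squared distances; here squared
distances have rate $r^2$. We do not treat the mini-batch variant in their
appendix.

\begin{corollary}\label{cor:cost}
Take $\eta=1/(L+\lambda)$, $\gamma=1/(2L_g)$ and
$K=2+\lceil\frac{\lambda+L}{\lambda+\mu}\log(1056\kappa^2)\rceil$. Then
Theorem~\ref{thm:opt} applies with $r\le1-1/(4\kappa_\lambda)$, where
\[
 \kappa_\lambda=\kappa\,\frac{\lambda+\mu}{\lambda+L}=1-\alpha+\alpha\kappa .
\]
For $0<\varepsilon\le D^2$, all squared optimization errors are at most
$\varepsilon$ after $O(\kappa_\lambda\log(16D^2/\varepsilon))$ rounds. These use
$O(\kappa\log(2\kappa)\log(16D^2/\varepsilon))$ gradient evaluations per client.
\end{corollary}

Both results are proved in Appendix~\ref{app:opt}.

\section{Communication-Accuracy Trade-off}\label{sec:trade}

\begin{corollary}\label{cor:total}
In the setting of Theorem~\ref{thm:stat} and Corollary~\ref{cor:cost}, for all
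$T\ge1$ and $i\in[m]$,
\[
 \E\|w_i^T-w_i^\star\|^2\le
 32\left(1-\frac1{4(1-\alpha+\alpha\kappa)}\right)^{2T-2}\E D^2+2B(\lambda).
\]
\end{corollary}

The proof is in Appendix~\ref{app:total}. As $\alpha$ goes from $0$ to $1$, the
variance term of $B$ falls from $\rho^2/(\mu^2n)$ to $\rho^2/(\mu^2N)$, and the
bias term rises from $0$ to $\kappa^2R^2$. Meanwhile the factor $\kappa_\lambda$
in the number of rounds rises linearly from $1$ to $\kappa$.

\textbf{Comparison with Existing Literature.} Corollary~\ref{cor:total} recovers
the rates in Corollary~3 of \citet{yu}. Our prefactor $\E D^2$ involves all the
initial errors, whereas theirs displays only that of client $i$. Some such change
is needed for an arbitrary initialization (Appendix~\ref{app:total}).
Table~\ref{tab} compares the two proofs of the statistical theorem.

\begin{table}[h]
\centering\small
\caption{The two analyses of the statistical error of Problem \eqref{eq:problem}.}
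\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{yu} & This paper\\
\midrule
Cases & two, according to $R$ & one\\
Estimators analyzed & pooled, global, local & local\\
Range of $\lambda$ in the proof of the first branch & large $\lambda$
 & all $\lambda\ge0$\\
Bound as $\lambda\to0$ & $4\rho^2/(\mu^2n)$ & $\rho^2/(\mu^2n)$\\
Bound as $\lambda\to\infty$ & $48\rho^2/(\mu^2N)+(48\kappa^2+3)R^2$
 & $\rho^2/(\mu^2N)+\kappa^2R^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The statistical error of quadratically penalized PFL is controlled by one averaged
gradient step taken from the true parameters. This reduces the theorem of
\citet{yu} to a variance calculation and sharpens it. The weight in that average
also determines the communication bound for their algorithm.

\appendix

\section{Proof of Statistical Convergence}

\subsection{Useful Lemmas}

Both lemmas are textbook facts. We prove them for completeness.

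\begin{lemma}\label{lem:step}
Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let
$0<\eta\le1/L$. Then $w\mapsto w-\eta\nabla f(w)$ is $(1-\eta\mu)$-Lipschitz.
\end{lemma}
\begin{proof}
If $f$ is $C^2$, the Jacobian $I-\eta\nabla^2f$ is symmetric with eigenvalues in
$[0,1-\eta\mu]$. In general, convolve $f$ with a smooth probability density of
compact support, which preserves $\mu$ and $L$, and shrink the support to the
origin.
\end{proof}

\begin{lemma}\label{lem:noise}
The vectors $\nabla f_j(w_j^\star)$ are independent and centered, with second
moments at most $\rho^2/n$.
\end{lemma}
\begin{proof}
For $z\sim\mathcal D_j$ and every $x$, minimality and smoothness give
\[
 0\le\E\ell(w_j^\star+x,z)-\E\ell(w_j^\star,z)
 \le\langle\E\nabla\ell(w_j^\star,z),x\rangle+\tfrac L2\|x\|^2 .
\]
Hence $\E\nabla\ell(w_j^\star,z)=0$. Now use independence of the observations and
Assumption~\ref{as:noise}.
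\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}\label{app:main}

Define
\[
 G_j(w)=w-\frac1L\nabla f_j(w),\qquad
 a_{ij}=(1-\alpha)\mathbf 1_{\{i=j\}}+\frac\alpha m .
\]
The weights $a_{ij}$ are nonnegative, with $\sum_ja_{ij}=1$ and
$\sum_ja_{ij}^2=\frac1m+(1-\alpha)^2(1-\frac1m)$.

\textbf{Step 1: the estimator is a fixed point.}
By \eqref{eq:foc}, $(L+\lambda)\tw_i=LG_i(\tw_i)+\lambda\tw_g$. Also by
\eqref{eq:foc}, the gradients $\nabla f_j(\tw_j)$ sum to zero, so
$\tw_g=\frac1m\sum_jG_j(\tw_j)$. Therefore
\begin{equation}\label{eq:fixed}
 \tw_i=\sum_ja_{ij}G_j(\tw_j).
\end{equation}

\textbf{Step 2: the truth is nearly a fixed point.}
The same map displaces $w_i^\star$ by
\[
 u_i:=\sum_ja_{ij}G_j(w_j^\star)-w_i^\star
 =\alpha(\bar w^\star-w_i^\star)-\frac1L\sum_ja_{ij}\nabla f_j(w_j^\star).
\]
By \eqref{eq:R} and Lemma~\ref{lem:noise},
\begin{equation}\label{eq:residual}
 \E\|u_i\|^2\le\alpha^2R^2+\frac{\rho^2}{L^2n}\sum_ja_{ij}^2
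 =\frac{B(\lambda)}{\kappa^2}.
\end{equation}

\textbf{Step 3: contraction.}
Let $e_i=\tw_i-w_i^\star$. By \eqref{eq:fixed},
$e_i=\sum_ja_{ij}\big(G_j(\tw_j)-G_j(w_j^\star)\big)+u_i$, so Lemma~\ref{lem:step}
gives
\begin{equation}\label{eq:contract}
 \|e_i\|\le\Big(1-\frac1\kappa\Big)\sum_ja_{ij}\|e_j\|+\|u_i\| .
\end{equation}
In particular $\max_i\|e_i\|\le\kappa\max_i\|u_i\|$, so $M=\max_i\|e_i\|_{L^2}$ is
finite. Take $L^2$ norms in \eqref{eq:contract} and maximize over $i$. The triangle
inequality and \eqref{eq:residual} give
\[
 M\le\Big(1-\frac1\kappa\Big)M+\frac{\sqrt{B(\lambda)}}{\kappa}.
\]
Thus $M^2\le B(\lambda)$, which is \eqref{eq:main}.

The first branch of \eqref{eq:two} follows from $\alpha\le1$ and
$(1-\alpha)/\mu=\kappa/(L+\lambda)$. The second follows from $1-\alpha\le1$ and
$\alpha\kappa\le\lambda/\mu$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}\label{app:minimax}

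Put $\sigma=\rho^2/(\mu^2n)$ and $\tau=\kappa^2R^2$, so that
$B(\lambda)\le\sigma/m+(1-\alpha)^2\sigma+\alpha^2\tau$.

In (a) we have $\alpha=\sigma/(\sigma+\tau)$. The last two terms then add up to
$\sigma\tau/(\sigma+\tau)\le\sigma\wedge\tau$.

In (b), the condition for $R\le n^{-1/2}$ says that
$(1-\alpha)\sigma\le\tau+\sigma/m$, so $B(\lambda)\le2\sigma/m+2\tau$. For
$R>n^{-1/2}$ we have
\[
 B(\lambda)\le\sigma+\frac{\lambda^2R^2}{\mu^2}
 \le\sigma+\frac{\rho^4}{\mu^4n^2R^2}
 \le\frac1n\Big(\frac{\rho^2}{\mu^2}+\frac{\rho^4}{\mu^4}\Big),
\]
as required. \qed

\subsection{Sharpness and Comparison with Existing Results}\label{app:compare}

This subsection is not used in the proofs of our results.

\textbf{Equality.} For $\ell(w,z)=\frac L2\|w-z\|^2$ we can take $\mu=L$. Every
$G_j$ is then constant, so $e_i=u_i$. Thus \eqref{eq:main} is an equality for all
$\lambda$ if $\|w_i^\star-\bar w^\star\|=R$ and Assumption~\ref{as:noise} holds
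with equality for every client.

\textbf{The function $q_1$.} Put $c=\mu+\lambda$ and
$g=\frac4\mu(\frac1c+\frac L{c^2})$. \citet{yu} derive their first branch for
$\lambda$ so large that, in particular, $4L^2g<1$. Their remainder is
\begin{align*}
 \frac1{q_1(\lambda)}={}&\frac{12}{c^2}\Big(4L^2R^2+\frac{2\rho^2}n\Big)
 +\frac{768L^2}{c^2}\Big(\frac{\rho^2}{\mu^2N}+\kappa^2R^2\Big)\\
 &+\Big(3+\frac{48L^2}{c^2}\Big)\frac g{1-4L^2g}
 \Big(4L^2R^2+\frac{2\rho^2}{n^s}\Big).
\end{align*}
The inequalities from which they assemble it give $s=1$, but the final formula is
printed with $s=2$. With $s=1$ we have $1/q_1\ge6g\rho^2/n$. Our remainder in
\eqref{eq:two} is smaller, because
\[
 \frac{\kappa^2}{(L+\lambda)^2}\le\frac{L^2}{\mu^2c^2}\le\frac{L^2g^2}{16}
 \le\frac g{64}.
\]

With $s=2$ the bound \eqref{eq:old} is false, so the correction is necessary. To
see this, take $d=\mu=\rho=1$, $\mathcal D_j=\mathcal N(0,1)$ and
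$\ell(w,z)=\frac12(w_+^2+Lw_-^2)-zw$, where $w_\pm=(\pm w)\vee0$. Then
$w_j^\star=0$ and $R=0$. Put $Z_j=n^{-1/2}\sum_kz_{jk}$ and
$b=\lambda\sqrt n\,\tw_g$. Eliminating the local models from \eqref{eq:foc} gives
\[
 \sum_j\chi(Z_j+b)=\sum_jZ_j,\qquad
 \chi(y)=\frac{y_+}{1+\lambda}-\frac{Ly_-}{L+\lambda}.
\]
Fix $L>2\,\E(Z_1+5)_+/\E(Z_1+5)_-$ and any $\lambda\ge L$ with $4L^2g<1$. Then
$\E\chi(Z_1+5)<0$. Since $\chi$ is increasing, the law of large numbers gives
$\mathbb P(b>5)\to1$ as $m\to\infty$. The law of $b$ does not depend on $n$. By
symmetry and Jensen's inequality, as $m,n\to\infty$,
\[
 n\,\E\tw_i^2\ge n\,\E\tw_g^2\ge25/\lambda^2-o(1).
\]
But with $s=2$, $n$ times the first branch of \eqref{eq:old} tends to
$24/(1+\lambda)^2$.

\textbf{The minimax corollary.} For $R\le n^{-1/2}$, the conditions of \citet{yu}
include
\[
 \mu+\lambda\ge(2\kappa\vee5)\,\mu\,\frac{2L^2R^2+\rho^2/n}{L^2R^2+\rho^2/N},
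\]
which implies the condition in Corollary~\ref{cor:minimax}(b). For $R>n^{-1/2}$
the two conditions agree. Their coefficient of $1/N$ is $192\rho^2/\mu^2$. Their
coefficient of $R^2\wedge1/n$ is at least
$198\kappa^2\vee(5\rho^2/\mu^2+4\rho^4/\mu^4)$, which exceeds $C$.

\section{Algorithmic Convergence Rate}\label{app:opt}

\subsection{Proof of Theorem \ref{thm:opt}}

Put $a=\gamma\mu_g$. Then $0<a\le\gamma L_g<1$ and $r=(1-a)(1+a/2)$.

\textbf{Step 1: exact local solutions.}
Let $P_i(v)$ minimize $h_i(\cdot,v)$. With $G_i$ as in Appendix~\ref{app:main},
its first-order condition reads
\[
 P_i(v)=(1-\alpha)G_i(P_i(v))+\alpha v .
\]
By Lemma~\ref{lem:step}, $P_i$ is therefore Lipschitz with constant
$\alpha/[1-(1-\alpha)(1-1/\kappa)]=\lambda/(\lambda+\mu)$. The same identity and
$\lambda(1-\alpha)=L_g$ show that the server update with exact local solutions is
\[
 \Phi(v):=v-\frac{\gamma\lambda}m\sum_i\big(v-P_i(v)\big)
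 =(1-\gamma L_g)v+\frac{\gamma L_g}m\sum_iG_i(P_i(v)).
\]
Its Lipschitz constant is at most
\[
 1-\gamma L_g+\gamma L_g\Big(1-\frac1\kappa\Big)\frac\lambda{\lambda+\mu}=1-a .
\]
By \eqref{eq:foc}, $P_i(\tw_g)=\tw_i$ and $\Phi(\tw_g)=\tw_g$.

\textbf{Step 2: inexact local solutions.}
Set $\beta=(1-\eta(\mu+\lambda))^K$ and $\theta=(\lambda+\mu/16)/(\lambda+\mu)$.
Then $1/16\le\theta\le1$, and $P_i$ is $\theta$-Lipschitz. Write
\[
 X_t=\|v^t-\tw_g\|,\qquad Y_t=\theta^{-1}\max_i\|w_i^t-\tw_i\| .
\]
Lemma~\ref{lem:step}, applied to $h_i(\cdot,v^t)$ with constants $\mu+\lambda$ and
$L+\lambda$, gives
\[
 \|w_i^{t+1}-P_i(v^t)\|\le\beta\|w_i^t-P_i(v^t)\|\le\beta\theta(X_t+Y_t).
\]
Comparing $v^{t+1}$ with $\Phi(v^t)$, and $w_i^{t+1}$ with $P_i(v^t)$, we obtain
\begin{equation}\label{eq:rec}
 X_{t+1}\le(1-a)X_t+\gamma\lambda\theta\beta(X_t+Y_t),\qquad
 Y_{t+1}\le X_t+\beta(X_t+Y_t).
\end{equation}
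With $x=\lambda/\mu$ we have $\gamma\lambda\theta=a(16x+1)/16$ and
$16x+1\le2+64x^2$. Hence \eqref{eq:K} implies
\[
 \gamma\lambda\theta\beta\le\frac{a(1-a)^2}{16},\qquad \beta\le\frac{1-a}2 .
\]
Let $V_t=X_t\vee\frac{1-a}4Y_t$. Then $X_t+Y_t\le5V_t/(1-a)$, and \eqref{eq:rec}
gives
\[
 X_{t+1}\le(1-a)\Big(1+\frac{5a}{16}\Big)V_t\le rV_t,\qquad Y_{t+1}\le4V_t .
\]
Since $1-a\le r$, it follows that $V_{t+1}\le rV_t$. Finally, $V_0\le4D$ and
$\theta V_0\le D$. Therefore $X_t\le4r^tD$ and
$\theta Y_{t+1}\le4\theta V_t\le4r^tD$. \qed

\subsection{Proof of Corollary \ref{cor:cost}}

We verify \eqref{eq:K} as \citet{yu} do. Let $p=(L-\mu)/(L+\lambda)$. Then
$\lambda p\le L$ and $p\le\exp(-\frac{\lambda+\mu}{\lambda+L})$, so
\[
 (2+64\lambda^2/\mu^2)\,p^K\le66\kappa^2p^{K-2}\le\frac1{16}=(1-\gamma L_g)^4 .
\]
Since $\gamma\mu_g=1/(2\kappa_\lambda)$, we have $r\le1-1/(4\kappa_\lambda)$. Thus
$16r^{2t}D^2\le\varepsilon$ once $t\ge2\kappa_\lambda\log(16D^2/\varepsilon)$. The
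gradient count follows from $K\kappa_\lambda\le\kappa(3+\log(1056\kappa^2))$. \qed

\section{Proof for Section \ref{sec:trade}}\label{app:total}

\begin{proof}[Proof of Corollary \ref{cor:total}]
Take expectations in
$\|w_i^T-w_i^\star\|^2\le2\|w_i^T-\tw_i\|^2+2\|\tw_i-w_i^\star\|^2$. Bound the first
term by Theorem~\ref{thm:opt} and Corollary~\ref{cor:cost}, and the second by
Theorem~\ref{thm:stat}.
\end{proof}

The server's initial error cannot be dropped from the prefactor. For
$\ell(w,z)=\frac L2\|w-z\|^2$, one local step of length $1/(L+\lambda)$ solves the
local problem. Hence $w_i^1-\tw_i=\alpha(v^0-\tw_g)$, which can be arbitrarily
large even if $w_i^0=\tw_i$.

\end{document}
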